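# A limited memory adaptive trust-region method without matrix bounds: a stationary limit point for almost every $C^2$ objective with a bounded level set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the method LMATR of Ahookhosh, Amini, Kimiaei and Peyghami assumes that the limited memory BFGS matrices are uniformly bounded and that the quasi-Newton directions satisfy an angle condition. We remove both assumptions for almost every twice continuously differentiable objective, in the sense of prevalence, with $\liminf$ in place of $\lim$. For a fixed starting point and almost every objective, a bounded infinite run satisfies $\min_{k\le N}\|\nabla f(x_k)\|=O(N^{-1/4000})$. No convexity, damping or cautious updating is needed. The result holds for every memory size, with unit or standard scaling. It requires that stored pairs expire after a fixed number of iterations, and that subproblems are solved exactly or by truncated conjugate gradients with zero residual tolerance. An example with unit scaling shows that "almost every" cannot be replaced by "every".

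**Keywords:** Unconstrained optimization, trust-region method, limited memory BFGS, adaptive radius, prevalence.

**MSC(2020):** Primary 90C30; Secondary 90C53, 65K05.

## 1. Introduction

Limited memory quasi-Newton methods are a standard tool for the problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

when $n$ is large. In this paper $n\ge2$, and $f$ is twice continuously differentiable and possibly nonconvex. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

**Motivation & history.** Ahookhosh, Amini, Kimiaei and Peyghami [1] introduced LMATR, a trust-region method whose model uses an L-BFGS matrix $B_k$ and whose radius is computed from $q_k=-B_k^{-1}g_k$. Their main result [1, Theorem 3.5] states that $g_k\to0$, provided that

$$\sup_k\|B_k\|<\infty\qquad\text{and}\qquad \inf_k\frac{-g_k^Tq_k}{\|g_k\|\,\|q_k\|}>0. \tag{1.1}$$

The algorithm enforces neither condition. On a nonconvex function, one step with small positive curvature can make $B_k$ arbitrarily large.

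Other analyses deal with this difficulty in three ways. The first is to assume uniform convexity, as Liu and Nocedal do [14]. The second is to assume a growth bound on $\|B_k\|$. Powell [17] obtains $\liminf\|g_k\|=0$ for trust-region methods under linear growth, Toint [20] under $\sum_k(1+\max_{i\le k}\|B_i\|)^{-1}=\infty$, and Diouane, Habiboullah and Orban [8] give complexity bounds under such growth assumptions. The third is to discard pairs whose curvature is positive but small. This is the cautious updating of Li and Fukushima [12], refined for L-BFGS by Mannel [15]. The recent trust-region analysis in [7, Proposition 3.2] also imposes a threshold on each stored pair.

Without safeguards, BFGS-type line search methods can fail, as shown by Dai [5], Mascarenhas [16] and Diao [6]. These counterexamples are carefully tuned, which raises the question of whether failure is exceptional. We know of no earlier convergence theorem for unsafeguarded BFGS or L-BFGS matrices that holds for almost every nonconvex objective.

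**Content.** We prove such a theorem for LMATR. For almost every $f\in C^2(\mathbb R^n)$, a bounded run meets the stopping test $\|g_k\|<\epsilon$ for each $\epsilon>0$, within a number of iterations polynomial in $1/\epsilon$. Neither condition in (1.1) is assumed, and neither is any growth bound. The conclusion is $\liminf\|g_k\|=0$; we do not prove that the whole gradient sequence tends to zero. The conventions on expiry of pairs, scaling and subproblem accuracy in Section 2 are part of the hypotheses.

The algorithm is deterministic, and randomness serves only to measure sets of objectives. We use the notion of prevalence of Christensen [4] and Hunt, Sauer and Yorke [10]. Studying an algorithm on a perturbed input is the viewpoint of smoothed analysis [18], and multiscale perturbations were used to prove prevalence in [9]. As in the work of Kaloshin and Hunt on diffeomorphisms [11], the main obstacle is a trajectory that returns close to a point it has already visited. We show that the length of the L-BFGS step is too sensitive to the latest gradient for such returns to be likely.

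Section 2 specifies the algorithm, and Section 3 proves the theorem. Section 4 constructs an exceptional objective, and Section 5 concludes.

## 2. The algorithm: structure and basic properties

For an accepted step $d_k=x_{k+1}-x_k$, put

$$y_k=g_{k+1}-g_k,\qquad \ell_k=\|d_k\|,\qquad a_k=-g_k^Td_k,\qquad t_k=d_k^Ty_k .$$

Fix a memory size $m_1\ge1$ and an age limit $m\ge m_1$. Let $I_k$ consist of the $m_1$ largest indices $i\ge0$ with $k-m\le i<k$ and $t_i>0$, or of all such indices if there are fewer. When all $t_i$ are positive, as in the formulas of [1], these are the last $m_1$ steps.

The matrix $H_k=B_k^{-1}$ is obtained from $\sigma_k^{-1}I$ by the updates

$$H\leftarrow V_i^THV_i+\frac{d_id_i^T}{t_i},\qquad V_i=I-\frac{y_id_i^T}{t_i}, \tag{2.1}$$

applied for $i\in I_k$ in increasing order. It is positive definite. We allow *unit scaling*, $\sigma_k=1$, or *standard scaling*, $\sigma_k=\|y_i\|^2/t_i$ with $i=\max I_k$. In both cases $\sigma_k=1$ if $I_k$ is empty.

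The predicted reduction is $\psi_k(d)=-g_k^Td-\frac12d^TB_kd$. For $q_k=-H_kg_k$, the quantity $-g_k^Tq_k\|q_k\|/(q_k^TB_kq_k)$ that defines the radius in [1] equals $\|q_k\|$. Without its stopping tolerance, the method therefore reads as follows.

**Algorithm 1 (LMATR).** Choose $x_0$, $0<c<1<c_1$ and $0<\mu_1<\mu_2\le1$. For $k=0,1,\dots$:

1. Stop if $g_k=0$. Otherwise compute $q_k=-H_kg_k$.
2. Put $\zeta_k=c_1$ if $k\ge1$ and $\rho_{k-1}\ge\mu_2$, and $\zeta_k=1$ otherwise.
3. For $p=0,1,\dots$, compute a trial step $d$ for the radius $\Delta=c^p\zeta_k\|q_k\|$, until $\rho=(f_k-f(x_k+d))/\psi_k(d)\ge\mu_1$.
4. Put $d_k=d$, $\rho_k=\rho$ and $x_{k+1}=x_k+d_k$.

The trial step is a Borel function of $(g_k,B_k,\Delta)$. We require that $d=q_k$ if $\Delta\ge\|q_k\|$, that $\|d\|=\Delta$ otherwise, and that

$$\psi_k(d)\ge\tfrac12\max_{\|v\|\le\Delta}\psi_k(v),\qquad d^TB_kd\le-g_k^Td. \tag{2.2}$$

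The exact solution of the subproblem has these properties. So does the truncated conjugate gradient step with zero residual tolerance. Indeed, the conjugate gradient iterates increase in norm [19], and the first inequality in (2.2) is Yuan's theorem for positive definite models [21]. For the second, write $d=z+\tau v$, where $z$ is the last interior iterate and $v$ is the search direction. Conjugacy gives $d^T(B_kd+g_k)=\tau v^T(B_kd+g_k)\le0$.

Put $\pi_k=\psi_k(d_k)$. By (2.2), $a_k/2\le\pi_k\le a_k$. Small curvature is measured by

$$b_k=\begin{cases}\ell_k^2/t_k,&t_k>0,\\0,&t_k\le0,\end{cases}\qquad M_k=\max\{1,b_{k-m},\dots,b_{k-1}\},$$

where $b_i=0$ for $i<0$. For $L\ge1$, we say that a run is *$L$-bounded up to $k$* if $\|x_i\|\le L$ for $i\le k$, and $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $L$ on the ball $\|x\|\le2L$.

**Lemma 2.1.** *Suppose that the run is $L$-bounded up to $k$ and $g_k\ne0$. Then*

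$$\|B_k\|\le(m_1+1)L^2M_k,\qquad \|H_k\|\le(5L^2)^{m_1}M_k^{2m_1+1}.$$

*Moreover, Step 3 terminates, and for every $K\ge\max\{1,\|B_k\|\}$,*

$$f_k-f_{k+1}\ge\mu_1\pi_k\ge\frac{c\mu_1(1-\mu_1)}{8L}\,\frac{\|g_k\|^2}{K}.$$

*Proof.* For $i\in I_k$ we have $\|y_i\|\le L\ell_i$ and $t_i\le\ell_i\|y_i\|$. Hence $\|y_i\|^2/t_i\le L^2M_k$, $t_i/\|y_i\|^2\le M_k$ and $\|V_i\|\le2LM_k$. Each BFGS update increases $\|B\|$ by at most $\|y_i\|^2/t_i$, which gives the first bound. The second follows by induction from (2.1).

Comparison with the Cauchy point gives $\psi_k(d)\ge\frac14\|g_k\|\min\{\Delta,\|g_k\|/K\}$. Put $\Delta_*=(1-\mu_1)\|g_k\|/(2LK)$. If $\Delta\le\Delta_*$, Taylor's theorem and $B_k\succ0$ give $1-\rho\le2L\Delta/\|g_k\|\le1-\mu_1$, so the step is accepted. The first radius is at least $\|q_k\|\ge\|g_k\|/K\ge\Delta_*$. The accepted radius is therefore at least $c\Delta_*$, and the last claim follows. $\square$

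We shall need to know how $q_k$ depends on the newest gradient. Fix $x_0,\dots,x_k$ and $g_0,\dots,g_{k-1}$, and write $s=d_{k-1}$, $\bar g=g_{k-1}$ and $a=a_{k-1}$. Regard $y=y_{k-1}$ as a variable, put $t=s^Ty$, and let $H(y)$ be the resulting matrix $H_k$. On the half-space $t\le0$, $H(y)$ is constant. For $t>0$,

$$H(y)=V^T\big(A+\gamma(y)A'\big)V+\frac{ss^T}{t},\qquad V=I-\frac{ys^T}{t}. \tag{2.3}$$

Here $A,A'\succeq0$ do not depend on $y$, and $\gamma(y)$ is $1$ or $t/\|y\|^2$ according to the scaling. Define

$$q(y)=-H(y)(\bar g+y),\qquad h(y)=(\bar g+y)^TH(y)(\bar g+y),\qquad D(y)=t^2\|y\|^2 .$$

For $t>0$ we have $Vy=0$, so

$$q(y)=-H(y)\bar g-s=-V^T\big(A+\gamma(y)A'\big)V\bar g+(a/t-1)s. \tag{2.4}$$

The entries of $tV$ are linear in $y$, and $\|y\|^2\gamma(y)$ is a polynomial of degree at most $2$. Thus, on $t>0$, the components of $D(y)q(y)$ are polynomials of degree at most $4$.

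## 3. Convergence analysis

The starting point and all choices in Section 2 are fixed from now on. We consider two assumptions, of which the main result uses only the first.

**(H1)** $f\in C^2(\mathbb R^n)$ and the sequence $\{x_k\}$ is bounded.

**(H2)** $\sup_k\|B_k\|<\infty$.

The iterates are bounded whenever the level set $\{f\le f(x_0)\}$ is bounded, which is the setting of [1, Remark 3.1].

Equip $C^2(\mathbb R^n)$ with the topology of locally uniform convergence of derivatives up to order two. A Borel set $S$ is *shy* if there is a random element $W$ of this space such that $\Pr(\hat f+W\in S)=0$ for every $\hat f$. A property holds for *almost every* $f$ if it holds outside a shy set. Shy sets have empty interior and are closed under countable unions. In a finite-dimensional space, the same definition gives the Borel sets of Lebesgue measure zero [4, 10].

We now construct $W$. Throughout,

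$$\alpha=1/2000 .$$

Let $\chi\ge0$ be smooth, supported in $(-1,1)^n$ and equal to $1$ near $[-\frac12,\frac12]^n$. Put $\varphi_i(z)=\chi(z)(1+z_i)\ge0$. Let $\mathcal D_j$ be the partition of $\mathbb R^n$ into dyadic cubes $Q$ of side $2^{-j}$. Denote by $z_Q$ the center of $Q$, and by $Q^*$ the concentric open cube of twice the side. Define

$$W(x)=\sum_{j\ge0}\sum_{Q\in\mathcal D_j}\sum_{i=1}^n\xi_{Q,i}\,2^{-j(2+\alpha)}\varphi_i\big(2^j(x-z_Q)\big),$$

where the $\xi_{Q,i}$ are independent exponential random variables of mean one.

On a fixed ball, level $j$ involves $O(2^{jn})$ coefficients. By the Borel–Cantelli lemma, almost surely these are all at most $j^2$ for large $j$. The supports at one level have bounded overlap, so level $j$ has $C^2$ norm $O(j^22^{-j\alpha})$ on the ball. Hence $W\in C^2(\mathbb R^n)$ almost surely.

Fix $\hat f\in C^2(\mathbb R^n)$, $\eta>0$ and $L\ge1$, and apply Algorithm 1 to $f=\hat f+\eta W$. The letter $C$ denotes positive constants that depend only on $n$, $\eta$, $L$ and the parameters of the algorithm.

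Call $x_{k+1}$ *$r$-isolated* if $\|x_{k+1}-x_i\|\ge r$ for all $i\le k$. Call a Borel set $E\subset\mathbb R^n$ *$(\nu,\vartheta)$-thin* if $|E\cap U|\le\vartheta|U|$ for every axis-parallel cube $U$ of side $\nu$, where $|\cdot|$ is Lebesgue measure. For $0<r<1$, let $j(r)$ be the least $j$ with $2\sqrt n\,2^{-j}<r$, and put

$$\nu(r)=\eta\,2^{-j(r)(1+\alpha)}\ge r^{1+\alpha}/C.$$

The first lemma shows that the gradient at an isolated iterate is still random on the scale $\nu(r)$. Rejected trial points may lie arbitrarily close to that iterate. This is why we use nonnegative bumps and exponential coefficients.

**Lemma 3.1.** *Fix $k$ and $0<r<1$. Let $E(d)$ be a family of $(\nu(r),\vartheta)$-thin sets that depends in a jointly Borel way on $d$ and $(x_i,g_i)_{i\le k}$. Then*

$$\Pr\big(\ell_k\le2L,\ x_{k+1}\text{ is $r$-isolated},\ y_k\in E(d_k)\big)\le C\vartheta\log(2/r).$$

*Proof.* For $p\ge0$ and $Q\in\mathcal D_{j(r)}$, let $\mathcal A_{p,Q}$ be the event that iteration $k$ reaches trial $p$ and that, for the corresponding trial step $d$,

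$$r\le\|d\|\le2L,\qquad x_k+d\in Q,\qquad x_0,\dots,x_k\notin Q^*.$$

Let $\mathcal E_{p,Q}\subset\mathcal A_{p,Q}$ be the event that also $\nabla f(x_k+d)-g_k\in E(d)$. Since $Q^*$ has diameter less than $r$, the events $\mathcal E_{p,Q}$ cover the event in the lemma.

Fix all coefficients except $\xi=(\xi_{Q,1},\dots,\xi_{Q,n})$. Let $\mathcal A,\mathcal E\subset[0,\infty)^n$ be the corresponding sections of $\mathcal A_{p,Q}$ and $\mathcal E_{p,Q}$. Changing $\xi$ changes neither $f$ nor $\nabla f$ outside $Q^*$.

If $\xi\in\mathcal A$, every earlier trial point that lies in $Q^*$ was rejected. By induction over the trials, all $\xi\in\mathcal A$ therefore produce the same iterates, gradients and decisions before trial $p$ of iteration $k$. So $d$ and $E(d)$ are constant on $\mathcal A$, and there is a fixed vector $v$ such that

$$\nabla f(x_k+d)-g_k=v+\nu(r)\,\xi\qquad(\xi\in\mathcal A).$$

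Increasing the components of $\xi$ can only increase $f$ in $Q^*$, which preserves those rejections. Hence $\xi\in\mathcal A$ and $\xi'\ge\xi$ imply $\xi'\in\mathcal A$.

Partition $[0,\infty)^n$ into unit lattice cubes. If such a cube $U$ meets $\mathcal A$, then $U'=U+(1,\dots,1)$ is contained in $\mathcal A$. Moreover $|\mathcal E\cap U|\le\vartheta$, and the density of $\xi$ on $U$ is at most $e^{2n}$ times its infimum on $U'$. Thus $\Pr(\xi\in\mathcal E\cap U)\le e^{2n}\vartheta\Pr(\xi\in U')$. Summing over $U$ and integrating over the other coefficients gives

$$\Pr(\mathcal E_{p,Q})\le e^{2n}\vartheta\Pr(\mathcal A_{p,Q}).$$

The trial lengths at iteration $k$ are $\|q_k\|\min\{1,c^p\zeta_k\}$. At most $C\log(2/r)$ values of $p$ give a length in $[r,2L]$, and each trial point lies in exactly one $Q$. Hence $\sum_{p,Q}\Pr(\mathcal A_{p,Q})\le C\log(2/r)$. $\square$

The next two lemmas are deterministic and use the notation of (2.3) and (2.4). Suppose that the numbers $Y$ and $\delta$ satisfy

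$$Y\ge3000,\qquad 0<\delta\le\frac1{2Y},\qquad a\ge\frac\delta Y,\qquad\|s\|\le Y, \tag{3.1}$$

and define

$$Z=\big\{y:\ s^Ty\le\delta Y,\quad \|q(y)\|\ge1/Y,\quad h(y)\le\delta Y\|q(y)\|\big\}.$$

This set describes long quasi-Newton steps that are almost orthogonal to the gradient. Since $\|q(y)\|^2\le\|H(y)\|\,h(y)$,

$$\|H(y)\|\ge\frac{\|q(y)\|}{\delta Y}\qquad(y\in Z). \tag{3.2}$$

**Lemma 3.2.** *Suppose that (3.1) holds, $y\in Z$ and $s^Ty>0$. Then there is $\tilde y$ with $s^T\tilde y>0$ and*

$$\|\tilde y-y\|\le\delta Y^7,\qquad D(\tilde y)\ge\frac{D(y)}{36Y^{14}},\qquad\|q(\tilde y)\|\ge4\|q(y)\|.$$

*Proof.* Let $v_1=s/\|s\|$, let $v_2$ be a unit eigenvector for the largest eigenvalue of $H(y)$, and let $v_3$ be a unit vector orthogonal to $y$. Following Bang [2], choose signs $\varepsilon_i$ that maximize the norm of $w=\sum_i\varepsilon_iv_i$. The inequality $\|w-2\varepsilon_iv_i\|\le\|w\|$ gives $\varepsilon_iv_i^Tw\ge1$. So $e=\varepsilon_1w/\|w\|$ satisfies $|e^Tv_i|\ge1/3$ for each $i$, and

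$$\kappa:=s^Te\ge\frac{\|s\|}3,\qquad e^TH(y)e\ge\frac{\|H(y)\|}9,\qquad \operatorname{dist}(y,\mathbb Re)\ge\frac{\|y\|}3 .$$

With $t=s^Ty$, put

$$\Lambda=1+\kappa Y^6\le2Y^7,\qquad\theta=\Big(1-\frac1\Lambda\Big)\frac t\kappa,\qquad\tilde y=y-\theta e,\qquad\omega=aY^6\ge\delta Y^5 .$$

Then $s^T\tilde y=t/\Lambda$ and $\theta\le Y^6t\le\delta Y^7$. Also $\theta\le t/\kappa\le3\|y\|$, so $\|y\|/3\le\|\tilde y\|\le4\|y\|$. This proves the first two inequalities of the lemma. It also shows that $1/(16\Lambda)\le\gamma(\tilde y)/\gamma(y)\le9$ for both scalings.

Let $V$ and $\tilde V$ be the matrices in (2.3) for $y$ and $\tilde y$, and put

$$K=H(y)-ss^T/t,\qquad \tilde K=V^T\big(A+\gamma(\tilde y)A'\big)V.$$

Then $K/(16\Lambda)\preceq\tilde K\preceq9K$. Since $Ky=0$, we have $\bar g^TK\bar g\le h(y)$. Direct substitution gives

$$\tilde Ve=\Lambda Ve,\qquad\tilde V\bar g=V(\bar g-\omega e).$$

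We now use (2.4), together with $\Lambda\kappa a\ge\omega\kappa^2$ and $2e^T\tilde K\bar g\le\omega e^T\tilde Ke+\bar g^T\tilde K\bar g/\omega$:

$$\begin{aligned}
\|q(\tilde y)+s\|\ \ge\ -e^TH(\tilde y)\bar g&=\Lambda e^T\tilde K(\omega e-\bar g)+\frac{\Lambda\kappa a}t\\
&\ge\frac\omega2\Big(\Lambda e^T\tilde Ke+\frac{\kappa^2}t\Big)-\frac\Lambda{2\omega}\,\bar g^T\tilde K\bar g\\
&\ge\frac\omega{288}\|H(y)\|-\frac{9\Lambda}{2\omega}\,h(y).
\end{aligned}$$

By (3.2), the definition of $Z$ and $\|s\|\le Y^2\|q(y)\|$, it follows that

$$\|q(\tilde y)\|\ge\big(Y^4/288-9Y^3-Y^2\big)\|q(y)\|\ge4\|q(y)\|.\qquad\square$$

To turn this sensitivity into a measure estimate, we use the Remez inequality of Brudnyi and Ganzburg [3]. If $U\subset\mathbb R^n$ is a convex body, $F\subset U$ has positive measure and $P$ is a real polynomial of degree at most $8$, then

$$\sup_U|P|\le\big(4n|U|/|F|\big)^8\sup_F|P|. \tag{3.3}$$

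The inequality holds in every dimension, including dimension one.

**Lemma 3.3.** *Suppose that (3.1) holds, $R>0$ and $\nu\ge\delta/Y$. Then the set*

$$Z(R)=\big\{y\in Z:\ \big|\|q(y)\|/R-1\big|\le\delta Y\big\}$$

*is $(\nu,CY^{12}\delta^{1/8})$-thin.*

*Proof.* Let $U$ be a cube of side $\nu$. Let $F$ be the part of $Z(R)\cap U$ in one of the half-spaces $s^Ty>0$ and $s^Ty\le0$, and assume $|F|>0$. We first find a polynomial $P$ of degree at most $8$ and a point $\tilde y$ such that

$$\operatorname{dist}(\tilde y,U)\le\delta Y^7,\qquad P(\tilde y)>0,\qquad\sup_F|P|\le C\delta Y^{29}P(\tilde y). \tag{3.4}$$

On $F$ we have $\|q\|\ge R/2$ and $\big|\|q\|^2-R^2\big|\le3\delta YR^2$.

In the first half-space, take $P=\|Dq\|^2-R^2D^2$. Choose $y\in F$ with $D(y)\ge\frac12\sup_FD$, and take $\tilde y$ from Lemma 3.2. Then $\sup_F|P|\le12\delta YR^2D(y)^2$ and $P(\tilde y)\ge3R^2D(\tilde y)^2$, which gives (3.4).

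In the second half-space, $H(y)$ is a constant matrix $H$. Take $P(z)=\|H(\bar g+z)\|^2-R^2$. Choose $y\in F$ and put $\tilde y=y+5\delta Yv$, where $v$ is a unit eigenvector for the largest eigenvalue of $H$. By (3.2), $\|H(\bar g+\tilde y)\|\ge4\|q(y)\|\ge2R$, and (3.4) holds again.

A line through $\tilde y$ and the center of $U$ meets $U$ in a segment of length at least $\nu$. This segment and $\tilde y$ lie in an interval of length at most $(Y^8+\sqrt n)\nu$. Applying (3.3) on that interval and then on $U$, we obtain

$$P(\tilde y)\le(CY^8)^8\sup_U|P|\le\big(CY^8|U|/|F|\big)^8\,\delta Y^{29}P(\tilde y).$$

Hence $|F|\le CY^{12}\delta^{1/8}|U|$. Adding the two parts proves the lemma. $\square$

We return to the random objective. Let $\Omega_N$ be the event that $x_0,\dots,x_N$ are generated, the run is $L$-bounded up to $N$, and $\|g_k\|\ge N^{-\alpha/2}$ for all $k\le N$.

Call an index $k$ *$M$-tame* if, for every $0\le j\le k$, more than half of the indices $i\in\{j,\dots,k\}$ satisfy $M_i\le M$. In particular, $M_k\le M$, and also $M_{k-1}\le M$ if $k\ge1$. The central estimate says that at a tame index the new pair very likely satisfies a better bound than $M$.

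**Lemma 3.4.** *If $N$ is sufficiently large, then for all $M\ge\sqrt N$ and $0\le k<N$,*

$$\Pr\big(\Omega_N,\ k\text{ is $M$-tame},\ b_k>M^{1-\alpha}\big)\le M^{-\alpha}.$$

*Proof.* Put $X=M^\alpha$ and $\delta=1/M=X^{-2000}$. By taking $N$ large, we may assume that $X$ exceeds any of the constants $C$. Put $r_0=\delta X^{-4}$ and $r_1=\delta X^4$. Since $\delta^\alpha=1/X$,

$$\nu(r_0)\ge\delta X^{-6},\qquad\nu(r_1)\ge\delta X^3/C.$$

On $\Omega_N$ we have $\|g_i\|\ge1/X$. So Lemma 2.1 shows that every $i<N$ with $M_i\le M$ satisfies

$$f_i-f_{i+1}\ge\delta X^{-3},\qquad a_i\ge\delta X^{-3},\qquad x_{i+1}\text{ is $r_0$-isolated}. \tag{3.5}$$

The last statement follows from $L\|x_j-x_{i+1}\|\ge f_j-f_{i+1}\ge f_i-f_{i+1}$ for $j\le i$.

If $b_k>M^{1-\alpha}$, then $y_k$ lies in the slab $\{y:0<d_k^Ty<\ell_k^2\delta X\}$, whose width is $\ell_k\delta X$. A slab of width $w$ is $(\nu,\sqrt n\,w/\nu)$-thin. We split the event of the lemma into three cases. In each application of Lemma 3.1, the set $E$ is taken to be empty when the relevant bounds on the step fail.

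*Case 1: $x_{k+1}$ is $r_1$-isolated.* Since $\ell_k\le2L$, the slab is $(\nu(r_1),CX^{-2})$-thin. By Lemma 3.1, this case has probability at most $CX^{-2}\log M$.

*Case 2: $\ell_k\le X^{-9}$.* The slab is $(\nu(r_0),CX^{-2})$-thin, and $x_{k+1}$ is $r_0$-isolated by (3.5). The same bound follows.

*Case 3: $\ell_k>X^{-9}$ and $\|x_{k+1}-x_j\|<r_1$ for some $j\le k$.* Since $X^{-9}>2r_1$, we have $j\le k-1$. Moreover $f_j-f_{k+1}\le L\delta X^4$. Together with the acceptance test, tameness and (3.5), this gives

$$\pi_{k-1},\ \pi_k\le C\delta X^4,\qquad k-j\le2LX^7\le X^8. \tag{3.6}$$

Put $Y=X^{14}$, $s=d_{k-1}$, $a=a_{k-1}$ and $t=t_{k-1}$. Then (3.1) holds, by (3.5) with $i=k-1$. We claim that $y_{k-1}\in Z$.

First, $\|q_k\|\ge\ell_k\ge1/Y$.

Second, put $\lambda=\ell_k/\|q_k\|\le1$. The step $\lambda q_k$ is feasible for the accepted radius, so (2.2) gives $\pi_k\ge\lambda h(y_{k-1})/4$. Hence $h(y_{k-1})/\|q_k\|\le4\pi_k/\ell_k\le\delta Y$.

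Third, if $t\le2a$, then $t\le4\pi_{k-1}\le\delta Y$. If $t>2a$, the newest pair is stored, so $s^TB_ks=t$, and $g_k^Ts=t-a\ge t/2$. The step $-\tau s$ with $\tau=\ell_k/(4L)\le1/2$ is feasible, and $\psi_k(-\tau s)\ge\tau t/4$. Hence $t\le32L\pi_k/\ell_k\le\delta Y$. This proves the claim.

Next, $\big|\ell_k-\|x_j-x_k\|\big|<r_1$ and $\|x_j-x_k\|\ge X^{-9}/2$. Since $\|q_k\|=\ell_k/\lambda$, it follows that

$$y_{k-1}\in Z\big(\|x_j-x_k\|/\lambda\big).$$

The number $\lambda$ has the form $\min\{1,c^p\zeta\}$ with $\zeta\in\{1,c_1\}$. The bound on $\|H_k\|$ in Lemma 2.1 gives $\lambda\ge M^{-2m_1-2}$. So $\lambda$ belongs to a deterministic set of at most $C\log M$ numbers.

Let $E$ be the union of the sets $Z(\|x_j-x_k\|/\lambda)$ over these $\lambda$ and over all $j\ge0$ with $1\le k-j\le X^8$. This set depends only on $(x_i,g_i)_{i\le k-1}$ and $d_{k-1}$, and it contains $y_{k-1}$ by (3.6). By Lemma 3.3, it is $(\nu(r_0),\vartheta)$-thin with

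$$\vartheta=CX^8(\log M)\,X^{168}X^{-250}=CX^{-74}\log M.$$

The point $x_k$ is $r_0$-isolated by (3.5). Lemma 3.1, applied at the index $k-1$, bounds the probability of Case 3 by $CX^{-74}\log^2M$.

For large $N$, the three bounds add up to at most $1/X$. $\square$

We can now prove the main result. Part (i) is a routine consequence of Lemma 2.1, included to recover the conclusion of [1, Theorem 3.5]. Parts (ii) and (iii) are the new statements.

**Theorem 3.5.** *Consider Algorithm 1 with a fixed starting point and the conventions of Section 2.*

*(i) If (H1) and (H2) hold, the algorithm stops at a stationary point or $g_k\to0$.*

*(ii) For almost every $f\in C^2(\mathbb R^n)$ the following is true. If (H1) holds, the algorithm stops at a stationary point or*

$$\min_{k\le N}\|g_k\|\le2N^{-1/4000}\quad\text{for all sufficiently large }N. \tag{3.7}$$

*In the latter case $\liminf_k\|g_k\|=0$, and $\{x_k\}$ has a stationary limit point.*

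*(iii) For every $\hat f\in C^2(\mathbb R^n)$ and every $\eta>0$, the function $f=\hat f+\eta W$ has the property in (ii) with probability one.*

*Proof.* Under (H1), there is an integer $L$ for which the run is $L$-bounded up to every $k$. If (H2) also holds, summing the decrease in Lemma 2.1 gives $\sum_k\|g_k\|^2<\infty$. This proves (i).

For (iii), fix $L$ and let $N$ be large. Define the thresholds

$$T_i=N^{(1-\alpha)^{-i}/2},\qquad i=0,\dots,J,$$

where $J$ is the least integer with $(1-\alpha)^{-J}\ge4/\alpha$. Thus $J$ is an absolute constant, $T_0=\sqrt N$, $T_{i-1}=T_i^{1-\alpha}$ and $T_J^{-\alpha}\le N^{-2}$. Let $U_i$ be the number of $k<N$ with $b_k>T_i$ on $\Omega_N$, and put $U_i=0$ outside $\Omega_N$.

The first index $k$ with $b_k>T_J$, if there is one, is $T_J$-tame. So Lemma 3.4 gives $\Pr(U_J>0)\le1/N$, and hence $\mathbb EU_J\le1$.

On $\Omega_N$, at most $mU_i$ indices $k<N$ satisfy $M_k>T_i$. A standard covering argument shows that at most $2mU_i$ indices $k<N$ fail to be $T_i$-tame. Indeed, take the largest such $k$ and an interval $\{j,\dots,k\}$ that witnesses the failure, and repeat among the indices below $j$. This covers all non-tame indices by disjoint intervals, in each of which at least half of the indices $l$ have $M_l>T_i$.

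Applying Lemma 3.4 to the tame indices, we obtain

$$\mathbb EU_{i-1}\le2m\,\mathbb EU_i+N^{1-\alpha/2},\qquad i=1,\dots,J.$$

Therefore $\mathbb EU_0\le CN^{1-\alpha/2}$.

On the other hand, (3.5) with $M=\sqrt N$ shows that, on $\Omega_N$, each iteration $k<N$ with $M_k\le\sqrt N$ decreases $f$ by at least $N^{-(1+3\alpha)/2}$. The total decrease is at most $2L$, so for large $N$ there are at most $N/2$ such iterations. Hence $U_0\ge N/(2m)$ on $\Omega_N$, and Markov's inequality gives

$$\Pr(\Omega_N)\le CN^{-\alpha/2}.$$

By the Borel–Cantelli lemma, almost surely, for every integer $L$ only finitely many of the events $\Omega_{2^i}$ occur. For a bounded infinite run, this means that $\min_{k\le2^i}\|g_k\|<2^{-i\alpha/2}$ for all large $i$, which implies (3.7). Since no $g_k$ vanishes, $\liminf\|g_k\|=0$, and boundedness gives a stationary limit point. This proves (iii).

The iterates are Borel functions of $f$, so the objectives that violate the property in (ii) form a Borel set. By (iii) with $\eta=1$, this set is shy. $\square$

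**Remark 3.6.** Since $W\ge0$, the function $\hat f+\eta W$ is coercive whenever $\hat f$ is. For coercive $\hat f$, assumption (H1) in (iii) therefore holds automatically. The index from which (3.7) holds depends on $f$, but the exponent is independent of $f$, the dimension and the memory size.

## 4. An exceptional objective

We show that the exceptional set can be nonempty. As in [5, 16], the iterates are constructed first and the function afterwards. The interpolation by disjoint corrections of a quadratic is the device used in [13].

**Proposition 4.1.** *Suppose that $n=2$, unit scaling is used and $\mu_1<2/3$. For every memory size, there are a coercive $f\in C^2(\mathbb R^2)$ and a starting point for which Algorithm 1 generates an infinite sequence with $\inf_k\|g_k\|>0$.*

*Proof.* We construct a run with $d_k=q_k$ and $t_k>0$ for all $k$.

*The update in the plane.* Let $n_k$ be a unit normal to $d_k$. The range of $V_k$ is $\mathbb Rn_k$, so $H_{k+1}=\gamma_kV_k^TV_k+d_kd_k^T/t_k$ for a scalar $\gamma_k$ that does not depend on $y_k$. By (2.1), $\gamma_k$ is obtained from $\Gamma=1$ by the updates

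$$\Gamma\leftarrow\Gamma\,\|V_in_{i+1}\|^2+\frac{(d_i^Tn_{i+1})^2}{t_i},\qquad \max\{0,k-m_1+1\}\le i<k. \tag{4.1}$$

The identities $\det(y_i,V_in_{i+1})=\det(y_i,n_{i+1})$ and $y_i^Td_{i+1}=a_i-t_i$ give

$$\|V_in_{i+1}\|=|1-a_i/t_i|\,\ell_i/\ell_{i+1}. \tag{4.2}$$

*The iterates.* Let $T$ be large. Take $x_0=g_0=(-1,0)$ and $g_1=(T-1,2T)$. Then $x_1=0$, $d_1=(3+1/T,-2)$ and $a_1=T+2+1/T$.

For $k\ge1$, orient $n_k$ so that $z_k=n_k^Tg_k\ge0$. Let $w_k$ be the smaller root of $\gamma_kw(z_k-w)=a_k/2$, and put $u_k=w_kn_k$ and $g_{k+1}=2u_k-g_k$. Then $t_k=2a_k$ and $V_kg_k=u_k$, so (2.4) gives

$$d_{k+1}=-d_k-\gamma_ku_k,\qquad a_{k+1}=a_k/2+\gamma_kw_k^2 .$$

We check by induction that the construction is well defined and that, for $k\ge1$,

$$0<a_k\le1.1\,T\,(0.6)^{k-1},\qquad3\le\ell_k\le4,\qquad\|(-1)^{k-1}g_k-g_1\|\le T/10 .$$

These bounds hold for $k=1$. If they hold up to $k$, then $z_k^2=\|g_k\|^2-a_k^2/\ell_k^2\ge4T^2$, and (4.1) and (4.2) give $\gamma_k\ge64^{-m_1}$. For $T$ large in terms of $m_1$, the root exists and

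$$0<\gamma_kw_k\le a_k/z_k\le0.55\,(0.6)^{k-1}.$$

It follows that $\gamma_kw_k^2\le a_k/10$, that $\ell_{k+1}^2=\ell_1^2+\sum_{i=1}^k\gamma_i^2w_i^2<16$, and that $2\sum_{i=1}^kw_i\le T/10$. These inequalities give the three bounds at $k+1$. In particular, $\|g_k\|\ge2T$ for $k\ge1$.

Since $x_{k+2}-x_k=-\gamma_ku_k$, the odd iterates converge and stay within $0.9$ of $x_1$. The even iterates from $x_2$ on converge and stay within $0.9$ of $x_2$. Each of these subsequences is strictly monotone in the direction $g_1$, because $(-1)^{k-1}n_k^Tg_1>0$. Hence all iterates and the two limits are distinct.

*Asymptotics.* The sequences $\ell_k$, $z_k$, $(-1)^kn_k$ and $(-1)^kg_k$ converge, and $a_{k+1}/a_k\to1/2$. Since $|d_i^Tn_{i+1}|\le\gamma_iw_i=O(a_i)$, formulas (4.1) and (4.2) give $\gamma_k\to\gamma:=4^{1-m_1}$. Consequently $\gamma w_kz_k/a_k\to1/2$ and $u_{k+1}=-u_k/2+o(a_k)$.

Let $(x^*,g^*)$ be the limit of $(x_k,g_k)$ along the indices of one parity. Summing the increments along that parity gives

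$$x_k-x^*=\tfrac43\gamma u_k+o(a_k),\qquad g_k-g^*=4u_k+o(a_k).$$

*The function.* Choose a smooth coercive $F$ that equals $(g^*)^T(x-x^*)+\frac3{2\gamma}\|x-x^*\|^2$ near each of the two limits. Then

$$g_k-\nabla F(x_k)=o(a_k),\qquad F(x_k)=\big(\tfrac23+o(1)\big)a_k.$$

Put $r_k=\|x_k-x^*\|/8$, which is comparable to $a_k$. For $k\ge k_0$, add to $F$ the function

$$\chi\big((x-x_k)/r_k\big)\,\big(g_k-\nabla F(x_k)\big)^T(x-x_k).$$

Since $r_{k+2}/r_k\to1/4$, these functions have disjoint supports when $k_0$ is large. Their $C^2$ norms tend to zero, so the resulting function $f$ is $C^2$. For $k\ge k_0$ it has gradient $g_k$ at $x_k$. As $\pi_k=a_k/2$, the ratios $\rho_k$ tend to $2/3$, and we take $k_0$ so large that $\rho_k\ge\mu_1$ for $k\ge k_0$.

Finally, modify $f$ in small disjoint neighborhoods of $x_0,\dots,x_{k_0-1}$ that contain no other iterate, so that $\nabla f(x_k)=g_k$ and $f_k-f_{k+1}=a_k/2$ for $k<k_0$. Algorithm 1 then accepts its first trial step $q_k$ at every iteration and generates the constructed sequence. $\square$

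## 5. Concluding remarks

For almost every $C^2$ objective with a bounded level set, LMATR with the conventions of Section 2 reaches any gradient tolerance without a bound on its matrices and without an angle condition. Proposition 4.1 shows that, at least for unit scaling, some objectives must be excluded.

Several questions remain open. We have not shown that $g_k\to0$ along the whole sequence when (H2) is dropped. The exponent $1/4000$ was chosen for convenience and serves only to show that the rate is polynomial. The proof uses the expiry of old pairs and does not cover conjugate gradient steps stopped early in the interior. It also relies on perturbations that are only slightly smoother than $C^2$, so it does not settle the corresponding question in $C^3$ or $C^\infty$.
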